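# The Limits of Two-Stage Quantization for Splines and General Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu, Xu and Shang showed that a univariate periodic spline model can be tested at the minimax rate after the responses are quantized and averaged in bins. They proposed extending this to other splines and to kernel ridge regression. We study the limits of such extensions for Gaussian regression on a regular grid. We allow every scheme in which each response is quantized arbitrarily and added to at most $s$ predetermined registers of $b$ bits, with $B$ bits in total.

Consider bivariate tensor product splines of order $m$ on a dyadic grid, with effective dimension $D_*$. If $b\ge4\log_2n$ and $B\ge D_*\log_2^2n$, the minimax rates of testing and estimation are those of an unquantized sample of size
$$n\min\{1,\ s\log(bB/D_*)/\log n\}.$$
For bounded $s$ we obtain the exact rates in every dimension $2\le p\le 2m$.

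For general kernels the approach can fail altogether. We give a kernel whose full-data experiment is a rotation of the univariate spline experiment for infinitely many $n$. For this kernel, every scheme with $s=1$ and $b=n^{o(1)}$ needs $B\gtrsim n$ to keep the minimax rate. For the spline itself, the optimal testing budget among these schemes has order $n^{2/(4m+1)}\log n$ on dyadic grids.

## 1 Introduction

Binning is one of the cheapest ways to reduce regression data. Each response is rounded, added to one running total, and discarded. Li et al. (2024) studied this *two-stage quantization* for the periodic Sobolev space of order $m$ on $[0,1]$. They found that about $n^{3/(4m+1)}\log n$ bits suffice for a spline test to keep the minimax rate, and they left more general splines and kernel ridge regression for future work.

Two lines of research bear on that question. The first limits bits but not the work spent on each observation. It includes quantized estimation (Zhu and Lafferty, 2017), distributed testing (Szabó et al., 2023) and one-pass estimation (Quan and Lin, 2022). The second reduces kernel methods to a few linear statistics. Yang et al. (2017) and Liu et al. (2018) show that it is enough to keep a number of statistics comparable to the effective dimension, which is determined by the eigenvalues of the kernel. In their methods, however, every response enters every statistic. Neither line tells us whether the effective dimension still suffices when a response may enter only one total, or a few.

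We consider the model
$$y_x=g_0(x)+\xi_x,\qquad x\in\mathcal X=\{1/n_1,2/n_1,\dots,1\}^p,\qquad n=n_1^p,\tag{1}$$
with independent standard normal errors. The goals are to estimate $g_0$ and to test $H_0:g_0=0$. Some restriction on the encoder is needed, since otherwise it could store the outcome of the best test in one bit. We keep the defining feature of two-stage quantization: responses are quantized one at a time and then added. The quantizers are arbitrary, and the bins may have any shape and may overlap.

We make three contributions.

1. For tensor product splines we prove a trade-off between storage, the number $s$ of totals that a response enters, and statistical accuracy (Theorem 1). Under the conditions in the abstract, it is tight for every $s$ when $p=2$, and for bounded $s$ when $2\le p\le2m$. In particular, disjoint bins with short totals keep the minimax rate only if they are polynomially more numerous than the effective dimension.
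2. We construct a univariate kernel with the spline eigenvalues and trigonometric eigenfunctions for which disjoint bins with $n^{o(1)}$-bit totals need order $n$ bits (Theorem 4). Hence the theory of Li et al. cannot be extended under assumptions on eigenvalue decay and bounded eigenfunctions alone.
3. For univariate splines in model (1), we lower their testing exponent from $3/(4m+1)$ to $2/(4m+1)$, which is optimal among these schemes (Theorem 3).

The closest antecedent of Theorem 1 lies outside statistics. Pătraşcu (2011) proved that stabbing queries on $N$ planar rectangles need $\Omega(\log N/\log(Sw/N))$ probes to a memory of $S$ cells of $w$ bits. We borrow his use of rectangles of many aspect ratios. We also borrow the device, due to Pătraşcu and Thorup (2006), of counting the cells used by a whole batch of queries. A quantization scheme answers no query exactly, is nonlinear, and may retain a vanishing fraction of the information. We therefore bound its Fisher information directly. Our construction combines sparse grids (Bungartz and Griebel, 2004) with the level skipping used in range searching (Bentley and Maurer, 1980). The harmonic sum behind the logarithm in Theorem 3 is in the spirit of Braverman et al. (2020).

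Section 2 defines the schemes and our procedures. Section 3 gives the results for splines. Section 4 treats general kernels and other sketches, and Section 5 discusses what remains open. Proofs are in the appendices.

**Notation.** We write $L=\log_2n$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the operator norm of a matrix. The symbol $|\cdot|$ denotes Euclidean norm, cardinality, or the sum of a multi-index. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $m$, $p$ and the parameters $\rho,\eta$ below. All bounds are for sufficiently large $n$. Entropy is measured in nats.

## 2 Methodology

### 2.1 Review of Tensor Product Splines

For a real periodic function with Fourier coefficients $\widehat g_\nu$, put
$$\|g\|_{(\mu)}^2=\sum_{\nu\in\mathbb Z^p}|\widehat g_\nu|^2\prod_{i=1}^p\max(1,2\pi|\nu_i|)^{2\mu}.$$
Fix an integer $m\ge1$ and $\rho>0$. The tensor product spline space is $S^m=\{g:\|g\|_{(m)}<\infty\}$, and $S^m_\rho$ is its ball of radius $\rho$. For $p=1$ this is the space of Li et al. with the constants adjoined.

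We treat both problems at once by setting
$$\alpha=1/2\ \text{ for testing},\qquad \alpha=1\ \text{ for estimation}.$$
For $\kappa>0$, let $N(\kappa)$ be the solution of
$$N^{-2m}=\frac{(NL^{p-1})^\alpha}{n\kappa}.\tag{2}$$
Put $N_*=N(1)$ and $D_*=N_*L^{p-1}$, so that $N(\kappa)=N_*\kappa^{1/(2m+\alpha)}$. We call $D_*$ the effective dimension. The familiar full-data rate of the squared separation radius, or of the squared estimation error, is $N_*^{-2m}$ (Ingster and Sapatinas, 2009; Lin, 2000).

For splines we assume the following.

**Condition (A):** $n_1$ is a power of two and $p\le2m$.

It implies $N_*\le n_1n^{-\varepsilon_1}$ with $\varepsilon_1=1/p-2/(4m+1)>0$, so the grid resolves all relevant frequencies. The inequality $p\le 2m$ is automatic for $p\le2$.

### 2.2 Two-Stage Schemes

A **$(c,b,s)$-scheme** consists of the following objects, all fixed before the responses are seen:

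- abelian groups $G_1,\dots,G_c$ of order at most $2^b$, called registers;
- for each $x\in\mathcal X$, an address set $J(x)\subset\{1,\dots,c\}$ with $|J(x)|\le s$;
- measurable quantizers $Q_{x,a}:\mathbb R\to G_a$ for $a\in J(x)$.

Its output is
$$z_a=\sum_{x:\ a\in J(x)}Q_{x,a}(y_x),\qquad a=1,\dots,c,$$
and its budget is $B=cb$.

Algorithm 1 of Li et al. sums the levels of a $k$-level quantizer over each of $c$ intervals and keeps the rounded averages. Apart from the direction of that last rounding, its output is a function of a $(c,\lceil\log_2(kn)\rceil,1)$-scheme. Note that our $B$ counts the running totals. These may be compressible once all the data have arrived.

Fix $\eta\in(0,1)$. For testing, let $\mathcal E$ be the infimum of those $\delta^2$ for which some $(c,b,s)$-scheme and some test $\phi(z)$ satisfy
$$P_0(\phi=1)+\sup_{g\in S^m_\rho,\ \|g\|\ge\delta}P_g(\phi=0)\le\eta.$$
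For estimation, let $\mathcal E$ be the infimum of $\sup_{g\in S^m_\rho}E_g\|\widehat g(z)-g\|^2$ over schemes and estimators. In both cases, define the **efficiency** $\mathrm{eff}=\mathrm{eff}(c,b,s)$ by
$$\mathcal E=N(\mathrm{eff})^{-2m}.$$
Thus the best scheme is worth $n\cdot\mathrm{eff}$ unquantized observations. It keeps the full-data rate exactly when $\mathrm{eff}\asymp1$.

### 2.3 A Quantization Algorithm

A *box* is a product of dyadic intervals $(k2^{-j},(k+1)2^{-j}]\subset(0,1]$. It has *shape* $\mathbf j$ if its sides are $2^{-j_1},\dots,2^{-j_p}$. Fix $N=2^\ell\le N_*$ and let $\mathcal J=\{\mathbf j:|\mathbf j|=\ell\}$. There are $\Lambda=\binom{\ell+p-1}{p-1}\le L^{p-1}$ such shapes, and each tiles the cube with $N$ boxes.

For a power of two $w\le n_1$, define the interleaved subgrids
$$\mathcal X_\gamma=\{x\in\mathcal X:\ n_1x_1\equiv\gamma \pmod w\},\qquad\gamma=1,\dots,w.$$

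**Algorithm 1** (with parameters $\ell$, $s$ and $1\le r\le\ell$).

1. Group the shapes in $\mathcal J$ into clusters according to $(\lfloor j_1/r\rfloor,\dots,\lfloor j_{p-1}/r\rfloor)$. There are $M\le\min\{\Lambda,(2\ell/r)^{p-1}\}$ clusters.
2. Let $w\ge1$ be the least power of two with $ws\ge M$. Assign each cluster to one subgrid, with at most $s$ clusters per subgrid. Write $\gamma(\mathbf j)$ for the subgrid that serves $\mathbf j$.
3. *First stage.* Clip $y_x$ to $[-n,n]$, multiply by $n$, and round to the nearest integer $Q(y_x)$.
4. *Second stage.* For each box $R$ of each shape $\mathbf j\in\mathcal J$, obtain the sum of $Q(y_x)$ over $R\cap\mathcal X_{\gamma(\mathbf j)}$.

Each sum has absolute value at most $n^3$. It therefore fits in a *counter* modulo $n^4$, which takes $4L$ bits.

There are two ways to carry out step 4 with one register update per cluster. Let $q=4^{(p-1)(r-1)}$. A cluster has at most $r^{p-1}\le q$ shapes. Its coordinatewise maximum $\mathbf j^+$ and minimum $\mathbf j^-$ satisfy $2^{|\mathbf j^+|}\le Nq$ and $2^{|\mathbf j^-|}\ge N/q$.

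- *Fine layout.* For each cluster, keep one counter per box of shape $\mathbf j^+$. These counters determine the required sums, and there are at most $MNq\le D_*q$ of them.
- *Packed layout.* Keep the $N\Lambda\le D_*$ required sums themselves. For each cluster, the sums for boxes inside one box of shape $\mathbf j^-$ form a packet of at most $q^2$ counters. Store each packet within a single register.

### 2.4 Estimation and Testing

In the univariate Haar basis, give the constant level $0$, and give level $k\ge1$ to the functions with support of length $2^{1-k}$. Let $\mathcal H$ consist of the tensor product Haar functions whose levels sum to at most $\ell$. Then $|\mathcal H|\le2N\Lambda$.

Each $h\in\mathcal H$ is constant on the boxes of some shape $\mathbf j\in\mathcal J$. Choose one such shape and put $\gamma(h)=\gamma(\mathbf j)$. Define
$$(\Phi f)_h=\frac wn\sum_{x\in\mathcal X_{\gamma(h)}}h(x)f(x),\qquad \widehat\beta_h=\frac wn\sum_{x\in\mathcal X_{\gamma(h)}}h(x)\frac{Q(y_x)}n .$$
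The vector $\widehat\beta$ is computable from the registers. We estimate $g_0$ by the spline
$$\widehat g=\arg\min_{f\in S^m}\ |\Phi f-\widehat\beta|^2+N^{-2m}\|f\|_{(m)}^2.\tag{3}$$
For a sufficiently large constant $C_\eta$, we reject $H_0$ when
$$\sqrt{n/w}\,|\widehat\beta|>|\mathcal H|^{1/2}+C_\eta.\tag{4}$$

## 3 Asymptotic Theory

Every result holds for both testing and estimation, with the corresponding value of $D_*$.

### 3.1 The Trade-off between Storage and Updates

**Theorem 1.** *Suppose that Condition (A) holds, $p\ge2$, $b\ge4L$ and $B\ge D_*L^2$. Let $\lambda=\log_2(bB/D_*)$. Then, for every $s\ge1$,*
$$\min\Big\{1,\ s\Big(\frac\lambda L\Big)^{p-1}\Big\}\ \lesssim\ \mathrm{eff}(c,b,s)\ \lesssim\ \min\Big\{1,\ \Big(\frac{s\lambda}L\Big)^{p-1}\Big\}.$$
*The two sides have the same order if $p=2$ or if $s$ is bounded. The left side is attained by Algorithm 1 with (3) and (4).*

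A function in $S^m_\rho$ can place its energy on any of about $L^{p-1}$ shapes. In Algorithm 1, one system of bins serves about $\lambda^{p-1}$ neighbouring shapes, and the sample is divided among these systems. For $p=2$ or bounded $s$, Theorem 1 shows that this division cannot be avoided. Irregular bins, cancellation between overlapping bins and nonlinear quantizers improve on it by at most a constant factor.

**Corollary 2.** *Suppose that Condition (A) holds, $p\ge2$ and $b\ge4L$.*

*(a) Let $s$ be bounded and $b=n^{o(1)}$. The full-data rate is attainable if and only if $B\ge D_*n^\varepsilon$ for some $\varepsilon>0$ and all large $n$.*

*(b) Let $B\ge D_*L^2$, and let $b$ and $B/D_*$ be bounded by a fixed power of $L$. For bounded $s$, the efficiency has order $(\log\log n/\log n)^{p-1}$. For $p=2$, the full-data rate is attainable if and only if $s$ has order at least $\log n/\log\log n$.*

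### 3.2 The Smallest Budget

The next result gives the budget when updates are free.

**Theorem 3.** *Suppose that Condition (A) holds and $p\ge1$.*

*(a) If $B=o(D_*L)$, then $\mathrm{eff}\to0$, whatever $b$ and $s$ are.*

*(b) If $c\ge D_*$, $b\ge4L$ and $s\ge L^{p-1}$, then $\mathrm{eff}\gtrsim1$. For $p=1$ this holds even if $n$ is not a power of two.*

For univariate testing, the optimal budget therefore has order $n^{2/(4m+1)}\log n$, and ordinary bins attain it. By Corollary 2(a), this optimality of disjoint bins is lost already in dimension two.

## 4 Extensions

### 4.1 General Kernels

Let $p=1$ and $k=2m+3$. Consider the kernel
$$\mathcal K^\dagger(x,x')=1+2\sum_{\nu\ge1}\frac{\cos\{2\pi\nu^k(x-x')\}}{(2\pi\nu)^{2m}}.$$
Replacing $\nu^k$ by $\nu$ gives the kernel of $S^m$. The two kernels have the same nonzero eigenvalues, and both have sines and cosines as eigenfunctions. Define $\mathrm{eff}^\dagger$ as in Section 2.2, using the ball of radius $\rho$ in the reproducing kernel Hilbert space (RKHS) of $\mathcal K^\dagger$.

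**Theorem 4.** *Let $n$ be one of the infinitely many primes with $n\equiv2\pmod k$.*

*(a) An orthogonal transformation of the data maps the spline experiment onto the experiment for $\mathcal K^\dagger$. The induced map on regression functions preserves the $L^2$ and RKHS norms. In particular, the full-data minimax errors are equal.*

*(b) With $\zeta=2^{-k}/(2m+2)$, for all $c,b\ge1$,*
$$\mathrm{eff}^\dagger(c,b,1)\lesssim B/n+bn^{-\zeta}.$$
*Hence, if $s=1$ and $b=o(n^\zeta)$, the full-data rate requires $B\gtrsim n$.*

With full data the two problems are the same. With disjoint bins and $O(\log n)$-bit totals, one can be tested from $O(n^{2/(4m+1)}\log n)$ bits, while the other needs at least a constant number of bits per observation.

### 4.2 Real-Valued and Random Sketches

Neither unlimited precision nor shared randomness removes these obstructions.

**Proposition 5.** *(a) Replace the output by $S^\top y$, where $S$ is a real $n\times c$ matrix with at most $s$ nonzero entries in each row. Under Condition (A), with $p\ge2$ and $c\ge D_*L$,*
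$$\mathrm{eff}\lesssim\{s\log_2(c/D_*)/L\}^{p-1}.$$
*In the setting of Theorem 4, with $s=1$, we have $\mathrm{eff}^\dagger\lesssim c/n+n^{-\zeta}$.*

*(b) Let a $(c,b,s)$-scheme be drawn at random, independently of the data, and revealed to the statistician. For estimation, the upper bounds on efficiency in Theorems 1 and 4 still hold. For testing, they hold with their right sides replaced by square roots.*

## 5 Discussion

The budget of two-stage quantization is not determined by the effective dimension. With disjoint bins and totals of logarithmic length, it has order $D_*\log n$ for univariate splines. It is polynomially larger than $D_*$ for tensor product splines, and at least of order $n$ for the kernel of Theorem 4.

For $p\ge3$ and unbounded $s$, the two sides of Theorem 1 need not match, and we have not closed this gap. Our counting argument gives nothing once $s\lambda$ exceeds $\log n$. A similar limitation is familiar for static data structures (Dvir et al., 2019).

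Our lower bounds do not cover addresses that depend on the response, or algorithms that exploit the order of arrival. Our procedures are analysed only for Gaussian errors of known variance, whereas Li et al. allow more general errors. The lower bounds apply to any error model that contains ours.

## Appendix A. Structure of the Proofs

- Lemmas 6 and 7 analyse the procedures of Section 2.
- Each lower bound partitions the design into classes and reveals the partial sums of each class. Lemmas 8 and 9 turn a bound on their Fisher information into a bound on $\mathcal E$.
- For Theorem 1, Lemma 10 finds classes that are large and evenly spread, yet address few registers. Lemma 11 shows that such a class is informative about only a few shapes.

## Appendix B. Useful Lemmas

Condition (A) is in force except in Lemmas 8 and 9. We repeatedly use the fact that the norm of a tensor product of Hilbert space operators is the product of their norms.

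Tile $(0,1]^p$ by cells with sides $w/n_1,1/n_1,\dots,1/n_1$. Each cell contains one point of $\mathcal X_\gamma$. Let $T_\gamma f$ be the step function that takes, on each cell, the value of $f$ at that point.

**Lemma 6.** $\|T_\gamma f-f\|\le C(w/n_1)\|f\|_{(1)}$.

*Proof.* On an interval $V$ containing $t_0$, we have $\int_V|f-f(t_0)|^2\le|V|^2\int_V|f'|^2$, where $|V|$ is the length. So each univariate factor of $T_\gamma$, as an operator from $S^1$ to $L^2$, is within $w/n_1\le1$ of the inclusion map. Replace the $p$ factors by inclusions one at a time. ∎

**Lemma 7.** *The risk of (3) and the squared separation radius of (4) are at most*
$$C\{N^{-2m}+w(NL^{p-1})^\alpha/n\}.$$

*Proof.* We first show that
$$\|f\|\le2|\Phi f|+CN^{-m}\|f\|_{(m)},\qquad f\in S^m.\tag{5}$$

In one dimension, let $E_k$ denote averaging over dyadic intervals of length $2^{-k}$. Split $f$ at frequency $2^k$ and apply Poincaré's inequality to the low frequencies. This gives
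$$\|f-E_kf\|^2\le C\sum_\nu\min(1,\nu^24^{-k})|\widehat f_\nu|^2.$$
Multiplying by $2^{k/2}$ and summing over $k$ yields
$$\sum_h2^{\mathrm{level}(h)/2}\langle f,h\rangle^2\le C\|f\|^2_{(1/4)}.$$
This inequality tensorizes. Hence the part of $f$ orthogonal to $\mathcal H$ has norm at most $CN^{-1/4}\|f\|_{(1/4)}$.

Since $w\le2L^{p-1}$, Condition (A) gives $w^{3/2}N\le n_1$. Each $h\in\mathcal H$ is then constant on cells, so $(\Phi f)_h=\langle T_{\gamma(h)}f,h\rangle$. Apply Bessel's inequality and Lemma 6 on each of the $w$ subgrids. This shows that $\Phi f$ is within $CN^{-1}\|f\|_{(1)}$ of $(\langle f,h\rangle)_{h\in\mathcal H}$. Therefore
$$\|f\|\le|\Phi f|+CN^{-1/4}\|f\|_{(1/4)}+CN^{-1}\|f\|_{(1)}.$$
For $0<\mu\le m$, Hölder's inequality gives
$$N^{-\mu}\|f\|_{(\mu)}\le\|f\|^{1-\mu/m}\big(N^{-m}\|f\|_{(m)}\big)^{\mu/m}.$$
Now (5) follows from Young's inequality.

The functions in $\mathcal H$ are orthonormal for the uniform law on each subgrid, and the subgrids are disjoint. Thus
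$$\widehat\beta=\Phi g_0+\sqrt{w/n}\,\xi'+\Delta,$$
where $\xi'$ is standard normal and $\Delta$ is the quantization error. Functions in $S^m_\rho$ are uniformly bounded, so $E(Q(y_x)/n-y_x)^2\le n^{-2}$. Bessel's inequality then gives $E|\Delta|^2\le w/n^2$.

For estimation, compare the objective in (3) at $\widehat g$ and at $g_0$, and apply (5) to $\widehat g-g_0$. This gives
$$\|\widehat g-g_0\|^2\lesssim|\widehat\beta-\Phi g_0|^2+N^{-2m}.$$
Taking expectations proves the claim.

For testing, put $u=\sqrt{n/w}\,\Phi g_0$. The variable $|u+\xi'|^2$ has mean $|\mathcal H|+|u|^2$ and variance $2|\mathcal H|+4|u|^2$. Also $\sqrt{n/w}\,|\Delta|\le1$ with probability at least $1-1/n$. By Chebyshev's inequality, (4) has level at most $\eta/2$, and has power at least $1-\eta/2$ once $|u|^2\ge C|\mathcal H|^{1/2}$. By (5), this holds whenever $\|g_0\|^2$ exceeds the stated bound. ∎

The next lemma is standard; compare Barnes et al. (2020).

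**Lemma 8.** *Let $\xi$ be a standard normal vector and $Z$ a finite-valued random variable. Then $W=\operatorname{Cov}E(\xi\mid Z)$ satisfies $0\preceq W\preceq\mathrm{Id}$ and $\operatorname{tr}W\le2\{H(Z)-H(Z\mid\xi)\}$. In particular, $\operatorname{tr}W\le2u$ if $Z$ takes at most $2^u$ values.*

*Proof.* The first claim is the decomposition of variance. The variational formula for relative entropy, applied to linear functions, shows that a law with mean $v$ has divergence at least $|v|^2/2$ from the standard normal. Apply this to the law of $\xi$ given $Z$, and average. ∎

A *splitting* of a scheme is a partition of $\mathcal X$ into classes $I$, together with statistics $Z_I$ of $y_I=(y_x)_{x\in I}$ that jointly determine the output. Unless stated otherwise, $Z_I$ is the vector of register sums restricted to $x\in I$. To *reveal* a class means to take $Z_I=y_I$ instead.

Given functions $\psi_1,\dots,\psi_D$, let $\Psi_I=(\psi_j(x))_{x\in I,\,j\le D}$. When $g$ is the true function, put
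$$W_I=\operatorname{Cov}_gE_g(\xi_I\mid Z_I),\qquad A_I=\frac{\Psi_I^\top\Psi_I}n,\qquad F_I=\frac{\Psi_I^\top W_I\Psi_I}n,\qquad F=\sum_IF_I.$$
Then $0\preceq F_I\preceq A_I$ and $\operatorname{tr}F_I\le\|A_I\|\operatorname{tr}W_I$.

**Lemma 9.** *Let $\psi_1,\dots,\psi_D$ be orthonormal in $L^2$, and let $\sum_j\theta_j\psi_j$ have RKHS norm at most $C_0N^m|\theta|$ for all $\theta$. Suppose that for every scheme under consideration and every $g$ there is a splitting with*
$$\sum_IA_I\preceq2\,\mathrm{Id},\qquad\max_I\|A_I\|\le2\kappa^2,\qquad\operatorname{tr}F\le\kappa D.\tag{6}$$
*Then $\mathcal E\gtrsim\min\{N^{-2m},D^\alpha/(n\kappa)\}$, with a constant that also depends on $C_0$.*

*Proof. Estimation.* In the model $g=\sum_j\theta_j\psi_j$, the score of the output $z$ is
$$E\Big\{\sum_I\Psi_I^\top E(\xi_I\mid Z_I)\,\Big|\,z\Big\}.$$
The classes are independent, so the Fisher information has trace at most $n\operatorname{tr}F\le n\kappa D$ at every $\theta$.

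Give the coordinates independent priors with density $t^{-1}\cos^2\{\pi\theta_j/(2t)\}$ on $[-t,t]$, where $t=\rho/(C_0N^m\sqrt D)$. This prior is supported in the ball. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $D^2/(n\kappa D+\pi^2D/t^2)$, which proves the claim.

*Testing.* Take the splitting for $g=0$, and parametrize the alternatives as $g=n^{-1/2}\sum_j\theta_j\psi_j$. Write the likelihood ratio of $y_I$ as $1+l_\theta+r_\theta$, where $l_\theta=n^{-1/2}y_I^\top\Psi_I\theta$. Put
$$\Pi=E_0(\,\cdot\mid Z_I),\qquad u_I=\theta^\top A_I\theta',\qquad v_I=\theta^\top F_I\theta'.$$
Under $H_0$, both $l_\theta$ and $r_\theta$ are centred, and
$$E_0(\Pi l_\theta\,\Pi l_{\theta'})=v_I,\qquad E_0(r_\theta r_{\theta'})=e^{u_I}-1-u_I.$$

For all linear combinations $l$ and $r$ of these functions, $E_0\{\Pi(l+r)\}^2\le2E_0(\Pi l)^2+2E_0r^2$. Hence the kernel
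$$(\theta,\theta')\mapsto E_0\{\Pi(1+l_\theta+r_\theta)\,\Pi(1+l_{\theta'}+r_{\theta'})\}$$
is dominated, in the positive semidefinite order, by $1+2v_I+2(e^{u_I}-1-u_I)$. By the Schur product theorem, this domination survives taking the product over $I$.

Next, for all real $u$ and $v$,
$$|1+2v+2(e^u-1-u)|\le\exp\{2v+C_1(u^2+v^2)\}.$$
For $|u|,|v|\le1/4$ this follows from $1+t\le e^t$. Elsewhere it holds because the logarithm of the left side is at most $C(1+|u|+|v|)$.

Let $\theta,\theta'$ be independent draws from a compactly supported prior. Let $\chi^2$ be the divergence of the resulting mixture law of $(Z_I)$ from its null law. The preceding bounds and the Cauchy–Schwarz inequality give
$$(1+\chi^2)^2\le E\,e^{4\theta^\top F\theta'}\cdot E\exp\Big\{2C_1\sum_I(u_I^2+v_I^2)\Big\}.\tag{7}$$

Let $U$ be the span of the eigenvectors of $F$ with eigenvalue at most $2\kappa$. By (6), $d=\dim U\ge D/2$. Take the uniform prior on the sphere of radius $t$ in $U$, where $t^2\le\varepsilon\sqrt d/\kappa$. Put $\sigma^2=t^2/d$, so that $\sigma^2t^2\kappa^2\le\varepsilon^2$.

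Comparing even moments with those of a normal law gives $Ee^{v^\top\theta}\le e^{\sigma^2|v|^2/2}$. Integrating over a normal vector $v$ then gives
$$Ee^{\theta^\top\Sigma\theta}\le(1-2\sigma^2\operatorname{tr}\Sigma)^{-1/2}\quad\text{if }\Sigma\succeq0\text{ and }2\sigma^2\operatorname{tr}\Sigma<1.\tag{8}$$

Since $|F\theta'|\le2\kappa t$, the first factor in (7) is at most $e^{32\varepsilon^2}$. Given $\theta'$, the exponent in the second factor is a positive semidefinite quadratic form in $\theta$. Its trace is
$$2C_1\sum_I\big(|A_I\theta'|^2+|F_I\theta'|^2\big)\le4C_1\max_I\|A_I\|\sum_I\theta'^\top A_I\theta'\le16C_1\kappa^2t^2.$$
By (8), the second factor is at most $(1-32C_1\varepsilon^2)^{-1/2}$.

For a small constant $\varepsilon$, the two error probabilities of any test therefore sum to at least $1-\sqrt{\chi^2}/2>\eta$. Choose
$$t^2=\min\{\varepsilon\sqrt d/\kappa,\ n\rho^2C_0^{-2}N^{-2m}\}.$$
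The alternatives then lie in the ball and have $\|g\|^2=t^2/n$, which proves the claim. ∎

**The hard subspace for splines.** Let $N=2^\ell\in[N_*L^{-p},N_*]$. Then $\ell\ge L/(2m+2)$ and $\Lambda\asymp L^{p-1}$.

Take an orthonormal wavelet $\psi^\circ$ of class $C^{m+1}$ supported in $[0,2^{j_0}]$. For $\mu\in\{1,m\}$, a wavelet series with coefficients $\theta_{jk}$, $j\ge0$, has squared $H^\mu(\mathbb R)$ norm at most $C\sum4^{\mu j}\theta_{jk}^2$ (Daubechies, 1992, Chapters 6, 7 and 9).

To the interval $(k2^{-j},(k+1)2^{-j}]$ attach the wavelet of level $j+j_0$ and translate $2^{j_0}k$, which vanishes outside that interval. Taking products attaches a function $\psi_R$ to each box $R$ with shape in $\mathcal J$. These $D=N\Lambda$ functions are orthonormal. By construction and tensorization,
$$\psi_R^2\le CN\,1_R,\qquad\Big\|\sum_R\theta_R\psi_R\Big\|_{(\mu)}\le CN^\mu|\theta|\quad(\mu=1,m).\tag{9}$$
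For $f=\sum_R\theta_R\psi_R$ we have $\theta^\top A_{\mathcal X_\gamma}\theta=\|T_\gamma f\|^2/w$. Lemma 6 and (9) therefore give
$$A_{\mathcal X_\gamma}\preceq(2/w)\,\mathrm{Id}\qquad\text{whenever }wN/n_1\to0.\tag{10}$$

In the next two lemmas, $p\ge2$ and $w$ is the power of two in $[L^{2p},2L^{2p})$.

**Lemma 10.** *Fix a $(c,b,s)$-scheme and a power of two $K$ with $1\le K\le N_*$. Put $\tau=s\log_2(e+ec/K)$. Every $E\subset\mathcal X$ with $|E|\ge n/w^2$ contains a set $I$ such that:*

*(a) the points of $I$ address at most $Ks$ registers in total;*

*(b) every box of volume $1/K$ contains at most $12w^2|I|/K$ points of $I$;*

*(c) $|I|\ge2^{-2\tau-4}|E|$.*

*Proof.* Call a tuple in $E^K$ *spread* if its entries are distinct and no box of volume $1/K$ contains more than $6w^2$ of them.

Draw a tuple uniformly. A repeated entry has probability at most $K^2w^2/n\le(N_*w/n_1)^2=o(1)$. A box of volume $1/K$ contains $n/K$ grid points, so the number of entries in it is binomial with mean at most $w^2$. By Chernoff's bound, this number exceeds $6w^2$ with probability at most $2^{-6w^2}$. There are at most $KL^{p-1}$ such boxes. Hence at least half of all tuples are spread.

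A tuple addresses at most $Ks$ registers, and the number of register sets of size at most $Ks$ is at most $2^{K\tau}$. So there is a family $\mathcal F$ of spread tuples that all address the same set and make up at least a fraction $2^{-K\tau-1}$ of $E^K$.

Start with $I=\emptyset$. While some tuple in $\mathcal F$ has at least $K/2$ entries outside $I$, add all its entries to $I$. Property (a) is immediate. If the process takes $T$ steps, then $|I|\ge TK/2$, and each box of volume $1/K$ receives at most $6w^2T$ points. This proves (b).

At termination, every tuple in $\mathcal F$ has more than $K/2$ entries in $I$. A union bound over their positions gives
$$2^{-K\tau-1}\le2^K(|I|/|E|)^{K/2},$$
which implies (c). ∎

**Lemma 11.** *Suppose that $s\le L$ and $r:=\lceil8\log_2(bw)\rceil\le\ell$. Put $K=2^{\ell-r}$. If a nonempty set $I$ satisfies (a) and (b) of Lemma 10, then for every $g$,*
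$$\operatorname{tr}F_I\lesssim N\,\frac{|I|}n\Big(r+\log_2\frac n{|I|}\Big)^{p-1}.$$

*Proof.* By (a) and Lemma 8, $\operatorname{tr}W_I\le2Ksb$. Let $\omega_R\in[0,1]$ be the Rayleigh quotient of $W_I$ at the vector $(\psi_R(x))_{x\in I}$, with $\omega_R=0$ if this vector vanishes. Boxes of one shape are disjoint, so their values $\omega_R$ sum to at most $2Ksb$.

Call $R$ *heavy* if $\omega_R>1/\Lambda$. Each shape has at most $2Ksb\Lambda$ heavy boxes. Let $V(x)$ be the number of heavy boxes containing $x$. By (9),
$$\operatorname{tr}F_I\le\frac{CN}n\sum_{x\in I}\sum_{R\ni x}\omega_R\le\frac{CN}n\sum_{x\in I}\{1+V(x)\}.\tag{11}$$
It remains to bound the average of $V$ over $I$.

*Step 1: crowded parents.* Let $R$ have shape $\mathbf j$, and let $i<p$ satisfy $j_i\ge r$. The *$i$-parent* of $R$ is the box containing $R$ whose $i$th side is $2^r$ times longer and whose other sides are unchanged. It has volume $1/K$ and has $2^r$ children of shape $\mathbf j$. Call it *crowded* if more than $2^{r/2}$ of these children are heavy.

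For given $\mathbf j$ and $i$, there are at most $2Ksb\Lambda2^{-r/2}$ crowded parents. Let $V_0(x)$ count the boxes containing $x$ that have a crowded parent. By (b) and the choice of $r$,
$$\frac1{|I|}\sum_{x\in I}V_0(x)\le24p\Lambda^2sbw^22^{-r/2}\le1.$$

*Step 2: the other heavy boxes.* Fix $i<p$. For $r\le k\le\ell$, let $Y_k(x)$ indicate that $x$ lies in a heavy box with $j_i=k$ whose $i$-parent is not crowded. Put $V_i=\sum_kY_k$. A shape in $\mathcal J$ is determined by $j_1,\dots,j_{p-1}$, so
$$V(x)\le V_0(x)+\prod_{i<p}\{r+V_i(x)\}.\tag{12}$$

Let $x$ be uniform on the whole grid $\mathcal X$. Let $\mathcal D_k$ be the $\sigma$-field generated by the coordinates other than $x_i$ and by the dyadic interval of length $2^{-k}$ containing $x_i$. Then $Y_k$ is $\mathcal D_k$-measurable. Given $\mathcal D_{k-r}$, the $i$-parent for each shape with $j_i=k$ is determined, and $x$ is equally likely to lie in each of its children. Hence
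$$P(Y_k=1\mid\mathcal D_{k-r})\le\Lambda2^{-r/2}\le2^{-r/4}.$$

Successive conditioning along a residue class $a$ modulo $r$ gives
$$E\,2^{(r/8)\sum_{k\equiv a}Y_k}\le(1+2^{-r/8})^\ell\le e.$$
Averaging over the $r$ residue classes and using convexity gives $E\,2^{V_i/8}\le e$. Therefore, for $x$ uniform on $I$ and $u\ge0$,
$$P\{V_i>8\log_2(n/|I|)+8u\}\le e\,2^{-u}.$$
By Hölder's inequality, the product in (12) has average at most $C\{r+\log_2(n/|I|)\}^{p-1}$ over $I$. Substituting in (11) completes the proof. ∎

## Appendix C. Proofs for Main Theorems

**Proof of Theorem 1.**

*Impossibility.* First reveal all the data as one class, with $N\asymp N_*$. By (10) with $w=1$, condition (6) holds with $\kappa=2$. Lemma 9 gives $\mathrm{eff}\lesssim1$. We may therefore assume that $s\lambda\le\varepsilon_0L$ for a small constant $\varepsilon_0$. Put
$$\kappa_0=(s\lambda/L)^{p-1}\in[L^{1-p},1].$$

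Let $N=2^\ell\in[N_*L^{-p},N_*]$, and take $w,r,K$ as in Lemma 11. Since $\lambda\ge\log_2b\ge\log_2L$, we have $r\le C\lambda$. Thus $r\le\ell$ if $\varepsilon_0$ is small. Also
$$c/K\le2^rB/N\le2^{r+\lambda}L^{2p},$$
so $\tau\lesssim s\lambda$ in Lemma 10.

Fix any scheme. Within each subgrid $\mathcal X_\gamma$, use Lemma 10 to remove classes repeatedly until fewer than $n/w^2$ points remain. Reveal the remainder as one more class.

Every removed class has $\log_2(n/|I|)\le2\tau+4+2\log_2w\lesssim s\lambda$. By Lemma 11, these classes contribute at most $CN(s\lambda)^{p-1}$ to $\operatorname{tr}F$. The revealed classes contain fewer than $n/w$ points in all, so by (9) they contribute at most $CN\Lambda/w\le CN$. Hence, for some constant $C_2\ge1$,
$$\operatorname{tr}F\le C_2\kappa_0D.$$

Each class lies within one subgrid, and $1/w\le\kappa_0^2$. So (10) supplies the other two conditions in (6), with $\kappa=C_2\kappa_0$. Now take $N$ to be the largest power of two not exceeding $N(\kappa_0)$. Lemma 9 and (2) give $\mathcal E\gtrsim N(\kappa_0)^{-2m}$, that is, $\mathrm{eff}\lesssim\kappa_0$.

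*Attainability.* Put $\kappa_1=\min\{1,s(\lambda/L)^{p-1}\}$. Let $N=2^\ell$ be the largest power of two not exceeding $N(\kappa_1)$. Run Algorithm 1 with
$$r=\min\{\ell,\lceil\lambda/(32p)\rceil\}.$$
Then $w\le2\max(1,M/s)\lesssim1/\kappa_1$. By Lemma 7 and (2), the error is at most $CN(\kappa_1)^{-2m}$.

It remains to check that the counters fit. A register holds $v=\lfloor b/(4L)\rfloor\ge b/(8L)$ counters. Since $\lambda\ge\log_2L$ is large, $q^2\le2^{\lambda/8}\le2^{\lambda/4}/8$. There are two cases.

- If $B/D_*\ge b$, then $B/D_*\ge\max(2^{\lambda/2},L^2)$. Thus $cv\ge B/(8L)\ge D_*2^{\lambda/4}/8\ge D_*q$, and the fine layout fits.
- Otherwise $b\ge\max(2^{\lambda/2},L^2)$, so $v\ge2^{\lambda/4}/8\ge q^2$ and every packet fits in a register. Place each packet in the first register with room for it. Any two occupied registers then hold more than $v$ counters together, so at most $\max(1,2D_*/v)$ registers are used. This is at most $c$, because $cv\ge D_*L/8$. ∎

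**Proof of Corollary 2.** In (a), first suppose that $B\ge D_*L^2$. Then $\lambda=\log_2(B/D_*)+o(L)$, and Theorem 1 applies. If $B<D_*L^2$, add unused registers until $B\in[D_*L^2,2D_*L^2]$. This cannot decrease the efficiency, and it gives $\lambda=o(L)$. In (b), $\lambda$ has order $\log\log n$, and Theorem 1 applies directly. ∎

**Proof of Theorem 3.**

(a) Fix $\kappa\in(0,1)$, a scheme and $g$. Use the hard subspace with $N$ the largest power of two not exceeding $N(\kappa)$, so that $D\gtrsim\kappa D_*$. Take a power of two $w\asymp n^{\varepsilon_1/2}$, so that (10) holds.

For $S\subset\{1,\dots,w\}$, let $Z_S$ and $W_S$ refer to the class $\bigcup_{\gamma\in S}\mathcal X_\gamma$. Given the errors on $\mathcal X_\gamma$, with $\gamma\in S$, the variable $Z_S$ is a translate of $Z_{S\setminus\gamma}$. Applying Lemma 8 to each subgrid in $S$ gives
$$\operatorname{tr}W_S\le2\sum_{\gamma\in S}\{H(Z_S)-H(Z_{S\setminus\gamma})\}.$$
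Let $H_k$ and $t_k$ be the averages of $H(Z_S)$ and $\operatorname{tr}W_S$ over $|S|=k$. Then $t_k\le2k(H_k-H_{k-1})$, and hence $\sum_{k\le\sqrt w}t_k/k\le2B$. So $t_k\lesssim B/L$ for some $k\le\sqrt w$.

By averaging over random choices, there are $\lfloor w/k\rfloor$ disjoint sets $S$ of size $k$ with $\sum_S\operatorname{tr}W_S\le(w/k)t_k$. Use these as classes, and reveal the fewer than $k$ remaining subgrids as one class. By (10), every class has $\|A_I\|\le2k/w\le2/\sqrt w$. Moreover,
$$\operatorname{tr}F\le2t_k+2D/\sqrt w=o(D).$$
Thus (6) holds for large $n$, and Lemma 9 gives $\limsup\mathrm{eff}\le C\kappa$. Let $\kappa\to0$.

(b) Run Algorithm 1 with $r=1$ and $N\asymp N_*$. Then $w=1$ and at most $D_*$ counters are used, so Lemma 7 gives the claim.

For $p=1$ and arbitrary $n$, use $N$ intervals that are unions of grid cells and have length at most $2/N$. Let $\mathcal H$ consist of their normalized indicators. By Poincaré's inequality, the part of $f$ orthogonal to $\mathcal H$ has norm at most $CN^{-1}\|f\|_{(1)}$. The rest of the proofs of Lemmas 6 and 7 is unchanged, with $w=1$. ∎

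**Proof of Theorem 4.** Since $k$ is odd, Dirichlet's theorem supplies infinitely many primes $n\equiv2\pmod k$.

(a) We have $\gcd(k,n-1)=1$, so $\nu\mapsto\nu^k$ is an odd permutation of $\mathbb Z/n\mathbb Z$. The linear map that sends $(e^{2\pi i\nu x})_{x\in\mathcal X}$ to $(e^{2\pi i\nu^kx})_{x\in\mathcal X}$ is therefore unitary and commutes with conjugation. So it is a real orthogonal map, and it preserves the law of the errors. It sends the grid values of $\sum_\nu\theta_\nu e^{2\pi i\nu x}$ to those of $\sum_\nu\theta_\nu e^{2\pi i\nu^kx}$. These two functions have equal $L^2$ norms and equal norms in their respective spaces.

(b) Put $\kappa_0=\min\{1,B/n+bn^{-\zeta}\}\ge n^{-\zeta}$. Let $N$ be an integer with $n^{1/(2m+2)}\le N\le2n^{2/5}$. Use the $D=2N$ functions
$$\sqrt2\cos(2\pi\nu^kx),\qquad\sqrt2\sin(2\pi\nu^kx),\qquad1\le\nu\le N.$$
They satisfy the norm condition of Lemma 9. By (a) they are orthonormal on the grid, so $\sum_IA_I=\mathrm{Id}$ for every partition.

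Weyl's inequality (Vaughan, 1997, Lemma 2.4) states that, for $\gcd(a,n)=1$ and $\varepsilon>0$,
$$\Big|\sum_{\nu=1}^Ne^{2\pi ia\nu^k/n}\Big|\le C_{k,\varepsilon}N^{1+\varepsilon}\big(n^{-1}+N^{-1}+nN^{-k}\big)^{2^{1-k}}.$$
Here $nN^{-k}\le1/N$. With $\varepsilon=2^{-k}$, the right side is at most $CN^{1-2^{-k}}\le CNn^{-\zeta}$. Since $n$ is prime, $\Psi_I\Psi_I^\top$ has diagonal entries $D$ and off-diagonal entries of size at most $CDn^{-\zeta}$. Gershgorin's theorem gives
$$\|A_I\|\le CD/n\qquad\text{whenever }|I|\le\lceil n^\zeta\rceil.$$

When $s=1$, the sets of points that address different registers are disjoint. Cut them into at most $c+n^{1-\zeta}$ classes of size at most $\lceil n^\zeta\rceil$. Each class has $\operatorname{tr}W_I\le2b$ by Lemma 8. Points that address no register form singleton classes with $W_I=0$. Hence
$$\operatorname{tr}F\le\min\{D,\ C(D/n)\,b\,(c+n^{1-\zeta})\}\le C_3\kappa_0D$$
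for some $C_3\ge1$. Also $CD/n\le\kappa_0^2$, so (6) holds with $\kappa=C_3\kappa_0$.

The choice $N=\lceil N(\kappa_0)\rceil$ lies in the permitted range, because $\zeta\le1/(2m+2)$. Lemma 9 now gives $\mathrm{eff}^\dagger\lesssim\kappa_0$. ∎

**Proof of Proposition 5.**

(a) For a linear sketch, $W_I$ is an orthogonal projection whose rank is at most the number of registers that $I$ addresses. The bounds on $\operatorname{tr}W_I$ used for Theorems 1 and 4 therefore hold with any $b\ge1$. Lemma 9 applies without change, since the output follows a Gaussian linear model. Repeat the impossibility proof of Theorem 1 with $b=4L$, for which $\lambda\asymp\log_2(c/D_*)$. Repeat the proof of Theorem 4 with $b=1$.

(b) The estimation prior in Lemma 9 does not depend on the scheme, so its Bayes bound can be averaged over schemes.

For testing, take $U=\mathbb R^D$ and $t^2\le\varepsilon\sqrt{D/\kappa}$ in that lemma, where $\kappa\lesssim1$. This prior does not depend on the scheme either. By (8) and $\operatorname{tr}F^2\le2\kappa D$, the first factor in (7) is at most
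$$E\,e^{8\sigma^2|F\theta'|^2}\le(1-32\varepsilon^2)^{-1/2}.$$
The second factor is at most $(1-32C_1\kappa\varepsilon^2)^{-1/2}$. Hence
$$\mathcal E\gtrsim\min\{N^{-2m},\ \sqrt D/(n\sqrt\kappa)\}.$$
In the proofs of Theorems 1 and 4, condition (6) was verified for a range of $N$ that contains a value of order $N(\sqrt{\kappa_0})$. This choice bounds the efficiency by $C\sqrt{\kappa_0}$. ∎
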